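# COSET: A Polynomial-Time Metric within a Constant Factor of Gromov–Hausdorff in Every Fixed Polyhedral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce COSET, a distance that compares finite point sets across normed spaces using only their distance matrices. Fix $d$ and consider norms whose unit ball is a polytope with at most $2d$ facets. The $\ell_1$ and $\ell_\infty$ norms of any fixed dimension are examples. We prove that COSET is a metric on the isometry classes of finite subsets of these spaces. It can be evaluated exactly in polynomial time, and it lies within a factor depending only on $d$ of the Gromov–Hausdorff distance. The approximation holds even when one of the two inputs is an arbitrary finite metric space. The proof rests on a rigidity theorem: the approximate isometries of such a set can send a point only to a bounded number of small clusters. A weighted version of COSET is a metric on finitely supported probability measures in the same spaces, up to measure-preserving isometry. Two lower bounds in $\ell_1^6$ complement these results. Distance-convolution features of sublinear order do not determine a set up to isometry, and for $p<\infty$ the $p$-Gromov–Wasserstein distance is NP-hard to approximate within any constant. Our constants are very large, and the Euclidean norm is not covered.

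## 1 Introduction

Shapes that come from different spaces have to be compared up to isometry. Ideally, the distance used for this purpose is efficiently computable, is a true metric, and changes in proportion to the change in shape. Lin et al. (2026) asked for an efficient metric across normed spaces and proposed SEINT, which is built from distance convolutions. Their guarantee for discrete data assumes that the points have distinct norms, and they examine continuity only empirically. We ask whether all three requirements can be met with no assumption on the position of the points.

Following their classification, earlier work falls into three strategies.

The *extrinsic* strategy optimizes over motions of the ambient space (Cohen & Guibas, 1999; Kim & Rote, 2016). Outside Euclidean space it can miss almost all isometries. For example, $\{(3i,\pm1):1\le i\le n\}\subset\ell_\infty^2$ has at least $2^n$ self-isometries, while $\ell_\infty^2$ has eight linear ones.

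The *intrinsic* strategy uses the Gromov–Hausdorff (GH) distance (Gromov, 1981) or the Gromov–Wasserstein (GW) distance (Mémoli, 2011). Both are NP-hard to compute (Schmiedl, 2017; Agarwal et al., 2018; Breitung et al., 2026). GH has constant-factor approximations on the line (Majhi et al., 2024) and in the plane (see the account in Breitung et al., 2026). We know of none in normed spaces of higher dimension. Moreover, the output of an approximation algorithm need not satisfy the triangle inequality.

The *representation-based* strategy compares invariant features, as SEINT and the Weisfeiler–Lehman (WL) distance (Chen et al., 2022) do. Such features are cheap to compute but can lose information.

**Table 1:** Distances between finite spaces.

| Method | Inputs | Time | Guarantee |
|---|---|---|---|
| GH, GW | all spaces | NP-hard | metric |
| Majhi et al. (2024) | the line | $O(n\log n)$ | within $5/4$ of GH |
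| WL distance | all spaces | polynomial | pseudometric |
| SEINT algorithm | normed spaces | $O(n^2)$ | can vanish on non-isometric sets (Section 3) |
| **COSET** | norms with at most $2d$ facets | polynomial for fixed $d$ | **metric, within $O_d(1)$ of GH** |

Our contributions, for polyhedral norms with a fixed number of facets, are as follows.

1) **Rigidity of Approximate Isometries:** All self-correspondences of distortion at most $\delta$ send a given point into the same $O_d(1)$ sets of diameter $O_d(\delta)$ (Theorem 1).

2) **An Efficient Metric Equivalent to GH:** COSET satisfies the triangle inequality exactly, takes polynomial time, and has distortion independent of the number of points (Theorem 2). A correspondence within a constant factor of the optimum can be found in time $O_d(n^{O(d)})$ (Theorem 3).

3) **Limits:** Already in $\ell_1^6$, distance convolution cannot give such a metric. Unless P = NP, GH also cannot be replaced by GW with a finite exponent (Theorem 4).

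Several tools are borrowed. Definition 1 is the pebble game of Immerman (1982), with metric errors as in Ben Yaacov et al. (2017). Coset constraints are solved by the method of Babai (1979) and Furst et al. (1980); see also Feder & Vardi (1998). The pigeonhole step in Lemma 3 is modelled on proofs of Jordan's theorem on finite linear groups. The lower bounds realize the parity gadgets of Cai et al. (1992) in a fixed dimension.

## 2 Proposed Method

### 2.1 Motivation and Brief Principle

All input spaces are finite and nonempty, with at most $n$ points. We write $|x-x'|$ for the distance in any of them. Let $\mathcal P_d$ be the class of spaces isometric to a subset of $\ell_\infty^d$. A norm with $2d$ facets is a maximum of $d$ absolute values of linear functionals, so all finite subsets of such a normed space lie in $\mathcal P_d$. This covers $\ell_1^q$, with $d=2^{q-1}$. It also covers histograms on a fixed finite ground space under the total variation or 1-Wasserstein distance.

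Points may carry labels $\ell(x)$ in a common metric space. Labels are needed only for Corollary 1, and may otherwise be taken constant. The *distortion* $\operatorname{dis}R$ of a set $R\subseteq X\times Y$ is the largest of the numbers

$$\big||x-x'|-|y-y'|\big|\quad\text{and}\quad|\ell(x)-\ell(y)|,\qquad (x,y),(x',y')\in R.$$

A *correspondence* is a set $R$ that projects onto both $X$ and $Y$. We put $\mathcal{GH}(X,Y)=\min_R\operatorname{dis}R$ over all correspondences, omitting the customary factor $1/2$.

The method has two steps. A local consistency test first confines the possible images of each point to boundedly many clusters. The remaining choices are permutations of these clusters. We then enlarge each pairwise constraint on the permutations to the coset it generates. This makes the constraints solvable in polynomial time, loses only a constant factor, and is compatible with composition.

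### 2.2 Game Discrepancy and Approximate Orbits

**Definition 1 (Game Discrepancy).** *Fix an integer $k$. A $\delta$-strategy between $X$ and $Y$ is a nonempty family $\mathcal S$ of sets $P\subseteq X\times Y$ with $|P|\le k$ and $\operatorname{dis}P\le\delta$, closed under taking subsets, with the following property. If $P\in\mathcal S$ and $|P|<k$, then every $x\in X$ has some $y\in Y$ with $P\cup\{(x,y)\}\in\mathcal S$, and every $y\in Y$ has some such $x\in X$.*

*For $a\in X^m$ and $b\in Y^m$ with $0\le m\le k$, let $\rho(a;b)$ be the least $\delta$ for which $\{(a_j,b_j):j\le m\}$ belongs to a $\delta$-strategy.*

We use the following properties, checked in Appendix A.

- **(G1)** $\operatorname{dis}\{(a_j,b_j):j\le m\}\le\rho(a;b)$.
- **(G2)** Deleting or reordering corresponding entries does not increase $\rho$.
- **(G3)** If $m<k$, any point appended to one tuple can be matched by a point appended to the other without increasing $\rho$.
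- **(G4)** $\rho$ is symmetric and satisfies the triangle inequality across spaces.
- **(G5)** If all pairs $(a_j,b_j)$ lie in a correspondence $R$, then $\rho(a;b)\le\operatorname{dis}R$.

The *approximate orbit* of $x\in X$ is $O_r(x)=\{x'\in X:\rho(x;x')\le r\}$. By (G5), it contains every image of $x$ under a self-correspondence of distortion at most $r$.

**Theorem 1 (Bounded Approximate Orbits).** *For every $d$ there is an integer $K\ge12d$, with $\log K=(2d)^{O(d)}$, such that the following holds. Let $X\in\mathcal P_d$, $k\ge24d$, $x\in X$ and $r>0$. Then, for some $L$ with $10r\le L\le Kr$, the set $O_r(x)$ is a union of at most $K$ clusters of diameter less than $L$ at mutual distances at least $4L$.*

The proof is in Appendix B. The polyhedral assumption matters here: regular polygons violate the conclusion in the Euclidean plane.

### 2.3 The COSET Metric

Take $K$ from Theorem 1 and set $k=2K$. For tuples in one space, write $|a-a'|=\max_j|a_j-a'_j|$. Let $\sigma(a)$ be the least distance between two entries of $a$, with $\sigma(a)=\infty$ for a single entry. A permutation $\pi\in S_m$ acts by $(a\pi)_j=a_{\pi(j)}$.

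**Definition 2 (Anchor).** *A tuple $a\in X^m$ with $1\le m\le K$ is a $\delta$-anchor if every $a'\in X^m$ with $\rho(a;a')\le2\delta$ satisfies*

$$|a'-a\pi|<\sigma(a)/3-2\delta\quad\text{for some }\pi\in S_m.$$

*A $\delta$-image of $a$ in $Y$ is a tuple $b\in Y^m$ with $\rho(a;b)\le\delta$.*

Consider all permutations of all $\delta$-images of a $\delta$-anchor $a$. Identify two of them if their distance is less than $\sigma(a)/3$. Lemma 4 shows that this is an equivalence relation, and that $S_m$ acts freely and transitively on the set $\mathcal T_\delta(a,Y)$ of classes whenever it is nonempty. We write $[b]$ for the class of $b$.

When a group acts freely and transitively on a set, we call an orbit of a subgroup a *coset*. The smallest coset containing a nonempty subset $P$ is denoted $\langle P\rangle$. For $\delta$-anchors $a,a'$ of lengths $m,m'$, put

$$P_\delta(a,a';Y)=\{([b],[b']):\rho(a,a';\,b,b')\le\delta\}.$$

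This is a subset of $\mathcal T_\delta(a,Y)\times\mathcal T_\delta(a',Y)$, on which $S_m\times S_{m'}$ acts.

**Definition 3 (COSET Distance).** *A $\delta$-alignment from $X$ to $Y$ requires that a $\delta$-strategy exist. It consists of a class $\varphi(a)\in\mathcal T_\delta(a,Y)$ for every $\delta$-anchor $a$ of $X$, such that*

$$(\varphi(a),\varphi(a'))\in\langle P_\delta(a,a';Y)\rangle\quad\text{for all }\delta\text{-anchors }a,a'.\tag{1}$$

*Let $\vec{\mathcal L}_d(X,Y)$ be the infimum of the $\delta\ge0$ that admit a $\delta$-alignment, and set*

$$\mathcal L_d(X,Y)=\max\{\vec{\mathcal L}_d(X,Y),\vec{\mathcal L}_d(Y,X)\}.$$

**Theorem 2 (Metric Property and Equivalence to GH).** *Let $X,Y,Z$ be finite labelled metric spaces.*

1) ***Symmetry and Triangle Inequality:*** *$\mathcal L_d$ is symmetric, and $\mathcal L_d(X,Z)\le\mathcal L_d(X,Y)+\mathcal L_d(Y,Z)$.*

2) ***Constant Distortion:*** *If at least one of $X,Y$ lies in $\mathcal P_d$, then*
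$$\mathcal L_d(X,Y)\le\mathcal{GH}(X,Y)\le5K^4\,\mathcal L_d(X,Y).$$

3) ***Polynomial Time:*** *$\mathcal L_d(X,Y)$ can be computed exactly and deterministically, from the distances between points and between labels, in $n^{O(K)}$ operations.*

*In particular, $\mathcal L_d$ is a metric on the isometry classes of $\mathcal P_d$.*

Parts 1 and 2 are proved in Appendix C, and part 3 in Section 2.4. No embedding into $\ell_\infty^d$ has to be supplied.

Measures can be encoded in the labels. Let $\mu$ be a probability measure of full support on $X$. Let $B_r(x)$ be the connected component of $x$ in the graph joining points at distance at most $r$. Label $x$ by the function

$$\ell(x)(u)=\min\{r\ge0:\mu(B_r(x))\ge u\},\qquad 0<u\le1,$$

and compare labels in the supremum norm. Denote the resulting distance by $\mathcal L_d^{\rm w}$.

**Corollary 1 (Measured Spaces).** *For fixed $d$, $\mathcal L_d^{\rm w}$ is a polynomial-time metric on measured spaces in $\mathcal P_d$, up to measure-preserving isometry. It satisfies*

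$$\mathcal L_d^{\rm w}\le\mathcal{GW}_\infty\le40K^4n^2\,\mathcal L_d^{\rm w}.$$

*For empirical measures of at most $N$ samples, also $\mathcal L_d^{\rm w}\le N^8\,\mathcal{GW}_1$.*

### 2.4 Implementation

We count arithmetic operations and comparisons. For rational inputs, the algorithms are also polynomial in the bit length.

**Algorithm 1** Computation of $\vec{\mathcal L}_d(X,Y)$

1. Compute $\rho$ between $X$ and $X$, and between $X$ and $Y$.
2. List the nonnegative finite numbers among $0$, $\rho(a;b)$, $\rho(a;a')/2$ and $\sigma(a)/6-|a-a'|/2$, for tuples $a,a'$ in $X$ and $b$ in $Y$ of equal length at most $k$.
3. For each listed $\delta$ that admits a $\delta$-strategy, find all $\delta$-anchors and solve the coset system (1).
4. Return the least $\delta$ for which a solution exists.

**Complexity Analysis.** Each condition on $\delta$ in Definitions 2 and 3 is a Boolean combination of inequalities $\delta\ge v$ with $v$ in the list. The infimum is therefore attained on the list. Step 1 takes $n^{O(K)}$ operations. There are $n^{O(K)}$ thresholds and anchors. The entries of an anchor are distinct, so its group has order $m!\le n^K$. By Appendix A, each system is then solved in $n^{O(K)}$ operations. This proves Theorem 2(3).

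If only an approximation is wanted, the exponent becomes linear in $d$ (Appendix D).

**Theorem 3 (Accelerated Approximation).** *Let $X\in\mathcal P_d$ and let $Y$ be any finite metric space, both unlabelled. A correspondence of distortion at most $10K^4\,\mathcal{GH}(X,Y)$ can be computed deterministically from the distance matrices in $(K!)^{O(1)}n^{O(d)}$ operations.*

## 3 Lower Bounds

Give a finite subset of a normed space the uniform measure, and let $\bar x$ be its mean. A *feature of order $k$* is a function of $k$ points $x_1,\dots,x_k$ obtained from the functions $|x_i-x_j|$ and $|x_i-\bar x|$ by finitely many steps of two kinds: applying an arbitrary real function to finitely many features, or averaging over one variable.

**Theorem 4 (Limits in $\ell_1^6$).**

1) *There are $c>0$ and, for infinitely many $n$, non-isometric $n$-point sets $X,Y\subset\ell_1^6$ with the following property. For $k\le cn$, every feature of order $k$ has the same law on $X$ and on $Y$, and a $0$-strategy between $X$ and $Y$ exists.*

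2) *For each fixed $1\le p<\infty$, it is NP-hard to approximate $\mathcal{GW}_p$ between empirical measures on $\ell_1^6$ within any constant factor.*

Part 1 shows that the game alone does not give a metric, so the coset step cannot be dropped. It also applies to Algorithm 1 of Lin et al. (2026), provided points of equal norm receive equal polar transport discrepancies. The convolved discrepancies are then features of order 2, and the algorithm returns zero on this pair for every reference measure. The pair lies outside their distinct-norm assumption. The proof is in Appendix E.

## 4 Conclusion

In every fixed polyhedral norm, the GH distance is equivalent to a true metric that can be computed in polynomial time. For GW with a finite exponent, no such metric exists on $\ell_1^6$ unless P = NP. The positive result is theoretical, since our bound on $K$ is doubly exponential in $d\log d$. Two questions remain: (1) whether the approximation factor can be made polynomial in $d$; and (2) whether the exponent of the running time can be made independent of $d$.

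## A Additional Background

**The Game.** Properties (G1)–(G3) and symmetry follow from the definition. For (G5), take all subsets of $R$ of size at most $k$.

For the triangle inequality, let $\mathcal S_1$ be a $\delta_1$-strategy between $X,Y$ and $\mathcal S_2$ a $\delta_2$-strategy between $Y,Z$. Collect all sets $\{(a_j,c_j)\}_{j\le m}$, $m\le k$, for which some tuple $b$ has $\{(a_j,b_j)\}\in\mathcal S_1$ and $\{(b_j,c_j)\}\in\mathcal S_2$. These sets have distortion at most $\delta_1+\delta_2$ and are closed under taking subsets. To extend one, delete repeated pairs and use the two strategies in turn.

The largest $\delta$-strategy is found as follows. Start with all sets of size at most $k$ and distortion at most $\delta$, and repeatedly delete those that violate closure or extension. Only $O(n^4)$ values of $\delta$ matter, so computing $\rho$ takes $n^{O(k)}$ operations.

**Coset Systems.** Suppose that $M$ variables range over explicitly given groups of order at most $B$, and that each constraint confines a pair of variables to a coset of a subgroup of the product of their groups. Then solvability can be decided, and a solution found, in time polynomial in $M$, $B$ and the number of constraints (Furst et al., 1980; Feder & Vardi, 1998). Indeed, imposing the constraints one at a time gives a chain of cosets in which each subgroup has index at most $B^2$ in the previous one. System (1) takes this form once a base point is fixed in each $\mathcal T_\delta(a,Y)$.

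**Gromov–Wasserstein Distance.** For $1\le p\le\infty$, $\mathcal{GW}_p$ is the minimum, over couplings $\gamma$, of the $L^p(\gamma\otimes\gamma)$ norm of $|x-x'|-|y-y'|$.

**Lemma 1.** *Let $\mu,\nu$ be empirical measures of at most $N$ samples, and let $\gamma$ be a coupling of $L^1$ cost $\eta$. Put $R=\{(x,y):\gamma(x,y)\ge N^{-4}\}$. Then $\gamma(R^c)<N^{-2}$, and $R$ is a correspondence that distorts distances by at most $N^8\eta$. Moreover, $\mu(A)\le\nu(R(A))$ for all $A\subseteq X$, and likewise with the two spaces exchanged.*

*Proof.* There are at most $N^2$ pairs, which gives the first bound. Hence $\mu(A)<\nu(R(A))+N^{-2}$. Distinct fractions with denominators at most $N$ differ by at least $N^{-2}$, so $\mu(A)\le\nu(R(A))$. The same holds in the other direction, so $R$ is a correspondence. Each element of $R\times R$ has $\gamma\otimes\gamma$-mass at least $N^{-8}$, which bounds the distortion. $\square$

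## B Proof of Theorem 1

Regard $X$ as a subset of $\ell_\infty^d$ and put $q=2d$. Then $|v|=\max_{i\le q}f_i(v)$, where the $f_i$ are the signed coordinates. Set

$$T=6q,\qquad C=84q^4,\qquad Q=48T,\qquad h=16^d\big((4Q)^d+1\big).$$

Note that $k\ge2T$.

### B.1 Approximate Isometries Do Not Drift

**Lemma 2.** *Let $\varepsilon>0$ and $x_0,\dots,x_T\in X$, with $\rho(x_0,\dots,x_{T-1};\,x_1,\dots,x_T)\le\varepsilon$. Then*

$$|x_0-x_T|\le2q\,|x_0-x_1|+6q^4T\varepsilon.$$

*Proof.* We first continue the sequence indefinitely. Given $x_t$ with $t\ge T$, append it to $(x_0,\dots,x_{T-1})$ and let $x_{t+1}$ be a match given by (G3). By (G1),

$$\big||x_s-x_t|-|x_{s+1}-x_{t+1}|\big|\le\varepsilon\qquad(0\le s<T,\ t\ge0).\tag{2}$$

For $\lambda>0$ define

$$E(z)=\max_{t\ge0}\big(|z-x_t|-\lambda t\big)=\max_{i\le q}\big(f_i(z)+c_i\big),\qquad c_i=\max_{t\ge0}\big(-f_i(x_t)-\lambda t\big).$$

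These maxima exist because $X$ is finite. Shifting a maximizer forward in (2) gives $E(x_{s+1})\ge E(x_s)-\lambda-\varepsilon$. Hence

$$E(x_s)\le E(x_q)+(q-s)(\lambda+\varepsilon)\qquad(0\le s\le q).$$

Suppose that $E(x_q)$ is attained at some $t\ge q$. Testing $E(x_s)$ at the index $t-(q-s)$ gives

$$E(x_s)\ge E(x_q)+(q-s)(\lambda-\varepsilon).$$

Among the $q+1$ indices $s=0,\dots,q$, two, say $s<s'$, have the same maximizing $i$ in the second formula for $E(x_s)$. For these,

$$\big|f_i(x_s)-f_i(x_{s'})-(s'-s)\lambda\big|\le2q\varepsilon.$$

There are at most $q^3$ triples $(i,s,s')$. Each confines $\lambda$ to a fixed interval of length at most $4q\varepsilon$.

Choose $\lambda\in(0,5q^4\varepsilon]$ outside all these intervals. Then $E(x_q)$ is attained at some $t<q$. Put $L=|x_0-x_1|$. By (2), each of the first $q$ steps has length at most $L+q\varepsilon$. Therefore

$$|x_0-x_q|\le q(L+q\varepsilon),\qquad |x_q-x_T|\le E(x_q)+\lambda T\le q(L+q\varepsilon)+5q^4T\varepsilon.$$

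Adding the two bounds proves the lemma. $\square$

### B.2 An Approximate Orbit Has Few Scales

**Lemma 3.** *Let $r>0$. Suppose that $p_1,\dots,p_J\in O_r(x)$ satisfy $|p_1-x|\ge Cr$ and $|p_{j+1}-x|\ge Q|p_j-x|$ for all $j<J$. Then $J\le h$.*

*Proof.* Suppose $J>h$, and translate $x$ to the origin. We construct a sequence that drifts. Write $\hat v=v/|v|$, and recall that $|\hat v-\hat w|\le2|v-w|/|v|$.

**Part 1: choosing the first step.** Divide $[-1,1]^d$ into $16^d$ cubes of side $1/8$. One cube contains the directions of $(4Q)^d+2$ of the points. Let $z$ be the farthest of these, and put $Z=|z|$. Each other selected point $p$ satisfies $Cr\le|p|\le Z/Q$.

For each such $p$, (G3) gives $z_p\in X$ with $\rho(p,z;\,x,z_p)\le r$. Then $|z_p|\le|z-p|+r\le2Z$. Divide $[-2Z,2Z]^d$ into $(4Q)^d$ cubes of side $Z/Q$. We obtain two selected points $p,p'\ne z$ with

$$|p|\le|p'|/Q,\qquad|z_p-z_{p'}|\le Z/Q.$$

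By (G3), there is $z'$ with $\rho(x,z_{p'},z_p;\,p',z,z')\le r$. Properties (G1), (G2) and (G4) give

$$|z-z'|\le Z/Q+r,\qquad\rho(p,z;\,p',z')\le\varepsilon:=2r.$$

Put $L=|p'-p|$. Then $Cr<L\le2Z/Q$.

**Part 2: iterating.** Set $(x_0,z_0)=(p,z)$ and $(x_1,z_1)=(p',z')$. Since $k\ge2T$, repeated use of (G3) yields points with

$$\rho(x_0,\dots,x_{T-1},z_0,\dots,z_{T-1};\ x_1,\dots,x_T,z_1,\dots,z_T)\le\varepsilon.\tag{3}$$

Thus $|z_{t+1}-z_t|\le Z/Q+r+T\varepsilon\le2Z/Q$ for $t<T$.

Fix $t\le T$ and put $w=z_t-x_0$ and $v=x_1-x_0$. We have $|w-z|\le(2T+1)Z/Q\le Z/16$. Hence $|w|\ge L$ and $|\hat w-\hat z|\le1/8$. Also $|\hat z-\hat p'|\le1/8$ and $|\hat p'-\hat v|\le2/Q$. Therefore $|\hat w-\hat v|\le1/2$, and

$$|z_t-x_1|=|w-v|\le|w-L\hat w|+L|\hat w-\hat v|\le|z_t-x_0|-L/2.$$

**Part 3: the contradiction.** Combining this with (3), for $t<T$ we get

$$|z_{t+1}-x_0|\ge|z_{t+1}-x_1|+L/2\ge|z_t-x_0|+L/2-\varepsilon.$$

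Hence $|z_T-x_0|\ge|z_0-x_0|+TL/2-T\varepsilon$. On the other hand, (3) gives $|z_T-x_T|\le|z_0-x_0|+T\varepsilon$. By the triangle inequality and Lemma 2,

$$TL/2-2T\varepsilon\le|x_0-x_T|\le2qL+6q^4T\varepsilon.$$

Since $T=6q$, this yields $qL\le7q^4T\varepsilon=84q^5r$. That contradicts $L>Cr$. $\square$

### B.3 From Scales to Clusters

Let $u,u'\in O_r(x)$. By (G3), some $p$ satisfies $\rho(u,u';\,x,p)\le r$. Then $p\in O_{2r}(x)$, and $|x-p|$ differs from $|u-u'|$ by at most $r$.

Select points of $O_{2r}(x)$ greedily in order of distance from $x$, and apply Lemma 3 with $2r$ in place of $r$. This covers all values $|x-p|\ge2Cr$, for $p\in O_{2r}(x)$, by at most $h$ intervals $[t,Qt)$ with $t\ge2Cr$. Put $L_0=3Cr$. All distances in $O_r(x)$ that are at least $L_0$ then lie in at most $h$ intervals $[t/2,2Qt]$.

Call $j\ge0$ *occupied* if some distance in $O_r(x)$ lies in $[2^jL_0,2^{j+1}L_0)$. At most $H=h(\lceil\log_2Q\rceil+3)$ indices are occupied. So for some $0\le i\le H$, both $2i$ and $2i+1$ are unoccupied. With $L=4^iL_0$, no distance lies in $[L,4L)$. Being at distance less than $L$ is therefore an equivalence relation on $O_r(x)$, and its classes are at least $4L$ apart.

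It remains to count the classes. Consider a subset of $O_r(x)$ of diameter less than $2^{j+1}L_0$. If $j$ is unoccupied, its diameter is already less than $2^jL_0$. Otherwise, halving its bounding box splits it into at most $2^d$ sets of diameter less than $2^jL_0$. Descending through all $j$ covers $O_r(x)$ by at most $2^{dH}$ sets of diameter less than $L_0$, each inside one class. The theorem follows with $K=\max\{2^{dH},3C\,4^H\}$. $\square$

## C Proof of Theorem 2 and Corollary 1

### C.1 Anchors

Taking $a'=a$ in Definition 2 shows that a $\delta$-anchor has $\sigma(a)>6\delta$. It is also a $\delta'$-anchor for every $\delta'\le\delta$. For $m=1$ there is at most one class, and the estimates below that involve $\sigma$ need no checking.

**Lemma 4.** *Let $a$ be a $\delta$-anchor, and put $\sigma=\sigma(a)$.*

(i) *Two permutations of $\delta$-images of $a$ in $Y$ are at distance less than $\sigma/3$ or greater than $2\sigma/3$. The first alternative is an equivalence relation, and $S_m$ acts freely and transitively on its classes.*

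(ii) *If $\delta=\delta_1+\delta_2$, then every $\delta_1$-image $b$ of $a$ is a $\delta_2$-anchor. For every space $Z$, inclusion induces an $S_m$-equivariant map $\iota:\mathcal T_{\delta_2}(b,Z)\to\mathcal T_\delta(a,Z)$.*

*Proof.* (i) Let $b,b'$ be $\delta$-images. Since $2m\le k$, (G3) gives $a'$ with $\rho(a,a';\,b,b')\le\delta$. Then $\rho(a;a')\le\rho(a;b')+\rho(b';a')\le2\delta$. Hence, for some $\pi$,

$$|b'-b\pi|\le|a'-a\pi|+\delta<\sigma/3-\delta.\tag{4}$$

Distinct permutations of $b$ are at least $\sigma-\delta$ apart. So each permutation of $b'$ is within $\sigma/3$ of exactly one permutation of $b$, and farther than $2\sigma/3$ from the others. This proves (i).

(ii) Let $\rho(b;b')\le2\delta_2$, and choose $a'$ with $\rho(a,a';\,b,b')\le\delta_1$. Then $\rho(a;a')\le2\delta$. Using $\sigma\le\sigma(b)+\delta_1$, for some $\pi$ we obtain

$$|b'-b\pi|<\sigma/3-2\delta+\delta_1\le\sigma(b)/3-2\delta_2.$$

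By (G4), a $\delta_2$-image of $b$ is a $\delta$-image of $a$. Since $\sigma(b)/3\le(\sigma+\delta)/3<2\sigma/3$, part (i) shows that equivalent tuples remain equivalent. $\square$

### C.2 Upper Bound and Triangle Inequality

Let $R$ be a correspondence with $\operatorname{dis}R\le\delta$, and let $f:X\to Y$ have its graph in $R$. By (G5), $\varphi(a)=[f(a)]$ is a $\delta$-alignment. Thus $\mathcal L_d\le\mathcal{GH}$ for all spaces. Symmetry holds by definition.

Now let $\varphi$ be a $\delta_1$-alignment from $X$ to $Y$, and let $\psi$ be a $\delta_2$-alignment from $Y$ to $Z$. Put $\delta=\delta_1+\delta_2$. A $\delta$-strategy between $X$ and $Z$ exists by (G4). We use the fact that an equivariant map between free transitive actions is a bijection that preserves cosets in both directions.

Fix a $\delta$-anchor $a$ of $X$. We claim that there is an equivariant map

$$\Psi_a:\mathcal T_{\delta_1}(a,Y)\to\mathcal T_\delta(a,Z)\quad\text{with}\quad\Psi_a([b])=\iota\psi(b)\ \text{ for every }\delta_1\text{-image }b.$$

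It suffices to show that $[b']=[b]\pi$ implies $\iota\psi(b')=(\iota\psi(b))\pi$ for $\delta_1$-images $b,b'$. If $\rho(b,b';\,c,c')\le\delta_2$, then

$$|c'-c\pi|<\sigma(a)/3+\delta_2<2\sigma(a)/3.$$

So $[c']=[c]\pi$ in $\mathcal T_\delta(a,Z)$. The image of $P_{\delta_2}(b,b';Z)$ therefore lies in $\{(t,t\pi):t\in\mathcal T_\delta(a,Z)\}$. This set is a coset, for the subgroup $\{(g,\pi^{-1}g\pi):g\in S_m\}$. By (1), it contains $(\iota\psi(b),\iota\psi(b'))$, which proves the claim.

Define $\chi(a)=\Psi_a(\varphi(a))$, and let $a,a'$ be $\delta$-anchors. If $\rho(a,a';\,b,b')\le\delta_1$, then (G4) shows that $\iota\times\iota$ maps $P_{\delta_2}(b,b';Z)$ into $P_\delta(a,a';Z)$. By (1) for $\psi$,

$$(\Psi_a[b],\Psi_{a'}[b'])=(\iota\psi(b),\iota\psi(b'))\in\langle P_\delta(a,a';Z)\rangle.$$

The preimage of this coset under $\Psi_a\times\Psi_{a'}$ is thus a coset containing $P_{\delta_1}(a,a';Y)$. By (1) for $\varphi$, it contains $(\varphi(a),\varphi(a'))$. Hence $\chi$ is a $\delta$-alignment, and the triangle inequality follows.

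Taking $Z=Y$ also shows that a $\delta$-alignment exists for every $\delta>\vec{\mathcal L}_d(X,Y)$.

### C.3 Recovering a Correspondence

**Lemma 5.** *Let $X\in\mathcal P_d$, $k\ge24d$, $x\in X$ and $\delta>0$. There are $0\le r<2K\delta$, a number $L$ with $20\delta\le L\le2K^2\delta$, and a tuple $a^x$ of $m\le K$ points of $O_r(x)$ with $a^x_1=x$, such that the following holds. The set $O_{r+2\delta}(x)$ is a union of $m$ clusters of diameter less than $L$ at mutual distances at least $4L$, and each contains one entry of $a^x$.*

*Proof.* Apply Theorem 1 to $O_{2K\delta}(x)$. For $j=0,\dots,K$, the number of clusters met by $O_{2j\delta}(x)$ is nondecreasing and lies between $1$ and $K$. So it is the same for some $j$ and $j+1$. Take $r=2j\delta$ and choose one representative in $O_r(x)$ from each cluster it meets, beginning with $x$. $\square$

Return to $k=2K$ and write $a=a^x$. Suppose $\rho(a;a')\le2\delta$. The entries of $a'$ lie in $O_{r+2\delta}(x)$ and are at least $4L-2\delta$ apart, so they lie in distinct clusters. Hence $|a'-a\pi|<L\le\sigma(a)/3-2\delta$ for some $\pi$, and $a^x$ is a $\delta$-anchor. By the first inequality of (4),

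$$\text{every class in }\mathcal T_\delta(a^x,Y)\text{ has diameter at most }\Lambda:=(2K^2+1)\delta.\tag{5}$$

Let $\varphi$ be a $\delta$-alignment from $X\in\mathcal P_d$ to any $Y$. Choose $u^x\in\varphi(a^x)$, and let $R_0$ consist of all pairs $(a^x_i,u^x_i)$. This relation covers $X$. Put $\theta=2\Lambda+2\delta=4(K^2+1)\delta$.

**Distances.** Fix $a=a^x$ and $a'=a^{x'}$. Choose $b,b'$ with $\rho(a,a';\,b,b')\le\delta$, and let $w_{ij}=|b_i-b'_j|$. Call two of these at most $K^2$ numbers *linked* if they are joined by a chain of such numbers with consecutive differences at most $\theta$. Linked numbers differ by at most $(K^2-1)\theta$. The pairs $(\pi,\pi')$ for which $w_{\pi(i)\pi'(j)}$ is linked to $w_{ij}$ for all $i,j$ form a subgroup $G$.

Suppose $\rho(a,a';\,c,c')\le\delta$, with $[c]=[b]\pi$ and $[c']=[b']\pi'$. By (5), $|c_i-c'_j|$ is within $2\Lambda$ of $w_{\pi(i)\pi'(j)}$. By (G1), it is within $2\delta$ of $w_{ij}$. So $(\pi,\pi')\in G$.

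Consequently $\langle P_\delta(a,a';Y)\rangle\subseteq([b],[b'])G$. By (1) and (5), the tuples $u^x,u^{x'}$ are within $\Lambda$ of $b\pi,b'\pi'$ for some $(\pi,\pi')\in G$. Therefore

$$\big||u^x_i-u^{x'}_j|-|a_i-a'_j|\big|\le2\Lambda+(K^2-1)\theta+\delta\le K^2\theta.$$

**Covering $Y$.** Let $y\in Y$. By (G3), there is $x$ with $\rho(x;y)\le\delta$, and $y$ is the first entry of a $\delta$-image of $a^x$. Some permutation of this image lies in $\varphi(a^x)$. So $|y-u^x_i|\le\Lambda$ for some $i$. Add $(a^x_i,y)$ to $R_0$. Doing this for every $y$ gives a correspondence $R$ that distorts distances by at most $K^2\theta+2\Lambda$.

**Labels.** Each pair of $R$ joins an entry of some $a^x$ to an entry of a $\delta$-image of $a^x$. The game discrepancy of such a pair is at most $(4K+1)\delta$, and by (G1) so is its label distance.

Thus $\operatorname{dis}R\le4(K^2+1)^2\delta\le5K^4\delta$. Letting $\delta$ decrease to $\vec{\mathcal L}_d(X,Y)$ completes the proof of Theorem 2. $\square$

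### C.4 Proof of Corollary 1

In this subsection $\mathcal{GH}$ includes the labels of Section 2.3. These are step functions with at most $n$ steps, so their distances are computable in polynomial time.

Suppose a correspondence $R$ distorts distances by at most $\varepsilon$ and satisfies the mass inequalities of Lemma 1. For $(x,y)\in R$ we have $R(B_r(x))\subseteq B_{r+\varepsilon}(y)$. Hence $\ell(y)\le\ell(x)+\varepsilon$ pointwise, and symmetrically. So $\operatorname{dis}R\le\varepsilon$. Applying this to the support of an optimal coupling gives $\mathcal{GH}\le\mathcal{GW}_\infty$. For empirical measures, Lemma 1 gives $\mathcal{GH}\le N^8\mathcal{GW}_1$.

Conversely, let $R$ be a correspondence with $\operatorname{dis}R\le\delta$, where $\delta>0$. The partitions of $X$ and $Y$ into components change at no more than $2n-2$ values of $r$. Choose $r\in[\delta,4n\delta]$ farther than $\delta$ from all of them. For $(x,y)\in R$ we then have $R(B_r(x))\subseteq B_r(y)$, and symmetrically. So $R$ matches the components bijectively.

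With $u=\mu(B_r(x))$, the labels give $\ell(y)(u)\le r+\delta$, and hence $\nu(B_r(y))\ge u$. By symmetry, matched components have equal mass. Couple the measures within matched components, each of which has diameter at most $(n-1)r$. This gives

$$\mathcal{GW}_\infty\le\delta+2(n-1)r\le8n^2\delta.$$

The corollary follows from Theorem 2, since $\mathcal{GW}_\infty$ vanishes exactly when there is a measure-preserving isometry. $\square$

## D Accelerated Computation: Proof of Theorem 3

Compute $\rho$ with $k=24d$, in $n^{O(d)}$ operations. For a trial value $\delta>0$, put $\theta=4(K^2+1)\delta$ and perform the following steps. Abandon $\delta$ if a step fails.

1. For each $x$, compute $r$, $L$ and $a^x$ as in Lemma 5, whose proof is constructive. Let $b^x$ list a maximal subset of $Y_x=\{y:\rho(x;y)\le r+\delta\}$ with pairwise distances at least $2L$. Require $a^x$ and $b^x$ to have the same length.
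2. For each $x,x'$, link the at most $2K^2$ numbers $|a^x_i-a^{x'}_j|$ and $|b^x_i-b^{x'}_j|$ by chains with gaps at most $\theta$.
3. Find permutations $\pi_x$ such that $|(b^x\pi_x)_i-(b^{x'}\pi_{x'})_j|$ is linked to $|a^x_i-a^{x'}_j|$ for all $x,x',i,j$.
4. Pair each $a^x_i$ with all points within $4K^2\delta$ of $(b^x\pi_x)_i$. Require the result to cover $Y$.

The constraint on $(\pi_x,\pi_{x'})$ in step 3 is the set of isomorphisms between two coloured matrices. It is therefore empty or a coset, and step 3 takes $(K!\,n)^{O(1)}$ operations. Any output is a correspondence with distortion at most

$$(2K^2-1)\theta+8K^2\delta\le10K^4\delta.$$

We show that the procedure succeeds when $\delta\ge\mathcal{GH}(X,Y)$. Let $R$ be an optimal correspondence, and let $f:X\to Y$ have its graph in $R$.

By (G4) and (G5), each $f(a^x_i)$ lies in $Y_x$, and every $R$-partner of a point of $Y_x$ lies in $O_{r+2\delta}(x)$. Hence $Y_x$ splits into groups of diameter less than $L+\delta$ at mutual distances at least $4L-\delta$, each containing exactly one $f(a^x_i)$. The tuple $b^x$ selects one point from each group, so step 1 succeeds.

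Moreover, $|f(a^x)-b^x\pi_x|<L+\delta$ for some $\pi_x$. For these permutations, the two numbers compared in step 3 differ by at most $\theta$, so step 3 is solvable. Finally, every $y$ lies in $Y_x$ for each of its $R$-partners $x$. It is then within $2L\le4K^2\delta$ of an entry of $b^x$, so step 4 succeeds for every solution.

The value $\mathcal{GH}(X,Y)$ is one of the $O(n^4)$ numbers $\big||x-x'|-|y-y'|\big|$. If none is positive, both spaces are single points. Otherwise, try every positive one, and also $v/(20K^4)$, where $v$ is the least positive one. Return the best output. If $\mathcal{GH}=0$, the last trial has distortion less than $v$, and hence distortion zero. $\square$

## E Proof of Theorem 4

### E.1 Linear Equations as Isometries

Since $\ell_1^2$ is isometric to $\ell_\infty^2$, we identify $\ell_1^6$ with the $\ell_1$-sum of three copies of $\ell_\infty^2$.

Consider a linear system over $\mathbb F_2$ whose variables are divided into three classes. Assume that each equation involves two or three variables from distinct classes, and that distinct equations involve distinct sets of variables. Give the $i$-th variable $v$ the *location* $\lambda(v)=3\cdot2^i$.

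A *gadget* $g$ is the empty set, a single variable, or the variable set of an equation. Its points are the pairs $(g,s)$ with $s\in\mathbb F_2^g$. If $g$ is an equation, we require $s$ to satisfy the homogeneous equation in $X$ and the given equation in $Y$.

In the $c$-th copy of $\ell_\infty^2$, place $(g,s)$ at $(\lambda(v),(-1)^{s_v}/2)$ if $g$ has a variable $v$ of class $c$, and at $(0,0)$ otherwise. Write $\lambda_c(g)$ for the first of these two coordinates. Then

$$|(g,s)-(g',s')|=\sum_{c=1}^3|\lambda_c(g)-\lambda_c(g')|+\#\{v\in g\cap g':s_v\ne s'_v\}.\tag{6}$$

For an assignment $\alpha$ of the variables, write $(g,s)+\alpha=(g,s+\alpha|_g)$.

**Lemma 6.** *The isometries from $X$ to $Y$ are exactly the shifts by solutions $\alpha$ of the system.*

*Proof.* Such shifts are isometries by (6). Conversely, the origin is the only point with no other point within distance 2, so an isometry fixes it. The distance to the origin, $\sum_{v\in g}\lambda(v)$, determines $g$. So every gadget is preserved. On the gadget $\{v\}$, the isometry is a shift by some bit $\alpha_v$. By (6), the distances to these gadgets force a shift by $\alpha$ on every equation gadget. Its image lies in $Y$, so $\alpha$ is a solution. $\square$

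### E.2 Features

We follow the argument of Cai et al. (1992). There is an infinite family of simple cubic bipartite graphs with edge expansion at least some fixed $\eta>0$ (Marcus et al., 2015). Take one with $M$ vertices, and colour its edges properly with three colours.

If $S$ is a set of at most $k<\eta M/(3+\eta)$ vertices, its removal leaves a component $W(S)$ with more than $M/2$ vertices. Otherwise at least $\eta(M-k)>3k$ edges would end in $S$. Note that $S\subseteq S'$ implies $W(S')\subseteq W(S)$.

Use the edges as variables and their colours as classes. At each vertex, prescribe the sum of the three incident variables, with right-hand side $1$ at exactly one vertex. The equations add up to $0=1$, so $X$ and $Y$ are not isometric. Both have $n=7M+1$ points.

Give each gadget a *home*: its own vertex for an equation, a fixed endpoint for an edge, and any fixed vertex for the empty gadget. Call $\alpha$ *$S$-good* if it violates exactly one equation, located in $W(S)$. The zero assignment is $\emptyset$-good.

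Suppose $|S|<k$, $\alpha$ is $S$-good, and $u$ is a vertex. Flip $\alpha$ along a path inside $W(S)$ from the violated vertex to $W(S\cup\{u\})$. The result $\alpha^u$ is $(S\cup\{u\})$-good and agrees with $\alpha$ on all edges at $S$. The map

$$x\mapsto x+\alpha^{\mathrm{home}(x)}\tag{7}$$

is a bijection from $X$ to $Y$. Therefore the sets $\{(x_j,x_j+\alpha)\}$ of size at most $k$, with $\alpha$ good for the homes of the $x_j$, form a $0$-strategy.

We claim that every feature $F$ of order $k$ satisfies

$$F_X(x_1,\dots,x_k)=F_Y(x_1+\alpha,\dots,x_k+\alpha)$$

whenever $\alpha$ is good for the homes of the $x_j$. For distances this is (6). The means of $X$ and $Y$ coincide and have second coordinate zero in each copy of $\ell_\infty^2$. So the distance to the mean depends only on the gadget. Applying a function preserves the claim. For an average over one variable, use the bijection (7), with $S$ the set of homes of the other $k-1$ points.

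Applying the claim to an indicator function of $F$, averaged over all variables, shows that the laws agree. $\square$

### E.3 Gromov–Wasserstein

Given a solvable binary linear system with nonzero right-hand side, it is NP-hard to approximate the least Hamming weight $w$ of a solution within any constant factor. This is the nearest codeword problem (Arora et al., 1997).

We first bring the system into the form of Section E.1. Add a variable $z_0$ with the equation $z_0+z_0+z_0=0$. Add variables for partial sums, so that each equation reads $u+v+z=\beta$, with repetitions allowed. Replace each variable $u$ by copies $u^1,u^2,u^3$, one per class, with $u^1+u^2=0$ and $u^2+u^3=0$. Rewrite each equation as $u^1+v^2+z^3=\beta$ and remove duplicates. *Mark* the first copies of the original variables.

Form $X$ and $Y$. Give the origin mass $1/2$ and each other point mass $1/N$, where $N$ is twice the number of other points. For each marked $v$, in both spaces, increase the location of the point $(\{v\},1)$ by $\varepsilon=N^{-9}$.

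The shift by an optimal solution distorts only the pairs involving the $2w$ points of the marked one-variable gadgets that it flips. It distorts each by at most $2\varepsilon$. Hence $\mathcal{GW}_p\le2\varepsilon$ and $\mathcal{GW}_p^p\le(2\varepsilon)^p\,4w/N$.

Conversely, apply Lemma 1 to an optimal coupling $\gamma$, whose $L^1$ cost is at most $2\varepsilon$. The resulting correspondence distorts the unperturbed distances by at most $2N^8\varepsilon+4\varepsilon<1$. Those distances are integers. So the correspondence is an isometry of the unperturbed spaces, and by Lemma 6 it is a shift by a solution $\alpha$.

Lemma 1 also gives $\gamma(x,x+\alpha)\ge\mu(x)-N^{-2}\ge\mu(x)/2$ for every $x$. The solution $\alpha$ flips at least $w$ marked variables. For each of the two points of such a variable, the distance to the origin changes by exactly $\varepsilon$. Thus $\mathcal{GW}_p^p\ge\varepsilon^pw/(4N)$. Altogether,

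$$w/4\le N\,(\mathcal{GW}_p/\varepsilon)^p\le2^{p+2}\,w.$$

A constant-factor approximation of $\mathcal{GW}_p$ would therefore give one for $w$. $\square$
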